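# A Restart Proof of Optimality for Fair Sequential Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Bastani, and Topcu showed that a linear program computes the best policy satisfying demographic parity in a finite Markov decision process (MDP) whose sensitive attribute never changes. We give a short, self-contained proof of their theorem. It reads the flow constraints as the steady-state equations of a chain that occasionally restarts. Looking back to the last restart then gives both directions of the theorem at once, with no matrix inverse, eigenvalue bound, contraction estimate, or value function. We also shorten the proof of their regret bound, using one concentration bound in place of two and the same exploration length.

## 1 Introduction

A decision about a person can change how that person is assessed in the future. For example, an applicant who is refused a loan may return with a worse credit record. A lending rule can therefore treat two groups equally today and still produce unequal outcomes over time.

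Wen et al. (2021) capture this feedback with an MDP, and require the discounted outcomes of two groups to be nearly equal. The resulting optimization problem is non-convex in the policy. Their main result (their Theorem 3.1) is that a linear program (LP) nevertheless solves it exactly. They prove the two directions separately. A matrix series shows that every fair policy gives a feasible point. An eigenvalue bound and a matrix inversion show that every feasible point comes from a fair policy.

This paper replaces both arguments with one observation. Suppose that after each step, the bank's applicant is replaced by a new one with probability $1-\gamma$, where $\gamma$ is the discount factor. The flow constraints of the LP say that this process is in a steady state. In the long run, the current applicant arrived $t$ steps ago with probability $(1-\gamma)\gamma^t$, which is exactly the discount weight of time $t$. Thus, the steady state is the discounted state-action distribution.

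As an independent addition, we simplify the proof of their guarantee for unknown transitions (their Theorem 5.1). We do not treat their model-free algorithm.

**Related work.** Without the fairness constraint, the correspondence between policies and flows is classical (Borkar, 1988; Puterman, 1994, Theorem 6.9.1; Altman, 1999, Chapter 3). It contains most of the difficulty of the theorem, so we prove it and do not quote it. The closest argument to ours is that of Syed et al. (2008). They use the same policy-specific equations, verify that the discounted distribution solves them, and separately prove uniqueness by diagonal dominance. Nachum and Dai (2020) also describe these equations as conservation of mass in a Markov process. Fan and Ramadge (2021) obtain uniqueness for state distributions by contraction in total variation.

Restarts are not new either. They underlie PageRank (Brin and Page, 1998), and Konda (2002) uses them to turn discounted problems into stationary ones. Conditioning on the last restart is the usual regeneration argument for Doeblin chains (see Athreya and Stenflo, 2003). The observation that separability makes demographic parity linear is due to Wen et al. (2021). Our contribution is to arrange these ideas so that a single limit proves the whole correspondence.

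For unknown transitions, a common approach first bounds the number of visits to each state from below, and then bounds the estimation error given those visits (Wen et al., 2021; Wolfer and Kontorovich, 2021). We merge the two stages by clearing the denominator of the estimator, a device familiar from Fieller (1954). The rest of that proof is the simulation argument of Kearns and Singh (2002), followed by the comparison of policies in Wen et al. (2021).

## 2 Fairness Constraints for MDPs

**Preliminaries.** Let $M=(S,A,D,P,R,\gamma)$ have finite state and action sets $S$ and $A$, initial distribution $D$, transition probabilities $P_{s,a,s'}$, rewards $R_{s,a}$, and discount factor $\gamma\in[0,1)$. A policy $\pi$ takes action $a$ in state $s$ with probability $\pi_{s,a}$. It generates a trajectory $(s_t,a_t)_{t\ge0}$ with $s_0\sim D$, and we write $\Lambda^{(\pi,t)}$ for the law of $(s_t,a_t)$.

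Let $\tau$ be independent of the trajectory, with $\Pr[\tau=t]=(1-\gamma)\gamma^t$ for $t\ge0$. The discounted state-action distribution is the law of $(s_\tau,a_\tau)$, and it determines the decision-maker's reward:

$$
\Lambda^{(\pi)}=\sum_{t\ge0}(1-\gamma)\gamma^t\Lambda^{(\pi,t)},
\qquad
R^{(\pi)}=\sum_{s,a}\Lambda^{(\pi)}_{s,a}R_{s,a}.
$$

**Fairness.** Suppose that $S=Z\times\tilde S$, where $Z=\{\mathrm{maj},\mathrm{min}\}$. Group $z$ consists of the states $S_z=\{z\}\times\tilde S$ and has initial mass $p_z=\sum_{s\in S_z}D_s>0$. Given individual rewards $\rho\in\mathbb R^{S\times A}$, the outcome for those who start in group $z$ is

$$
\rho_z^{(\pi)}=\mathbb E\,[\rho_{s_\tau,a_\tau}\mid s_0\in S_z].
$$

**Definition 2.1.** For $\epsilon\ge0$, the class $\Pi_{\mathrm{DP},\epsilon}$ of policies satisfying *$\epsilon$ demographic parity* consists of those $\pi$ with $|\rho^{(\pi)}_{\mathrm{maj}}-\rho^{(\pi)}_{\mathrm{min}}|\le\epsilon$.

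The problem is to find

$$
\pi^*\in\operatorname*{arg\,max}_{\pi\in\Pi_{\mathrm{DP},\epsilon}}R^{(\pi)}. \tag{1}
$$

We call (1) *satisfiable* if $\Pi_{\mathrm{DP},\epsilon}\ne\varnothing$.

**Separable MDPs.** The algorithm requires that individuals stay in their groups.

**Definition 2.2.** $M$ is *separable* if $P_{(z,\tilde s),a,(z',\tilde s')}=\mathbb I[z=z']\,\tilde P_{\tilde s,a,\tilde s'}$ for some transition probabilities $\tilde P$.

## 3 Algorithm for Finite-State MDPs

Say that a policy $\pi$ *normalizes* a nonnegative array $\lambda\in\mathbb R^{S\times A}$ if

$$
\lambda_{s,a}=\pi_{s,a}\sum_{b\in A}\lambda_{s,b}\qquad(\forall s\in S,\ a\in A).
$$

Such a policy always exists: divide each nonzero row by its sum, and use any action distribution for a zero row. The algorithm of Wen et al. (2021) is as follows.

> **Algorithm 1.** Maximize $(1-\gamma)^{-1}\sum_{s,a}\lambda_{s,a}R_{s,a}$ over $\lambda\ge0$, subject to
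>
> $$\sum_a\lambda_{s',a}=(1-\gamma)D_{s'}+\gamma\sum_{s,a}\lambda_{s,a}P_{s,a,s'}\qquad(\forall s'\in S), \tag{2}$$
>
> $$\Big|\,p_{\mathrm{maj}}^{-1}\sum_{s\in S_{\mathrm{maj}},\,a}\lambda_{s,a}\rho_{s,a}-p_{\mathrm{min}}^{-1}\sum_{s\in S_{\mathrm{min}},\,a}\lambda_{s,a}\rho_{s,a}\Big|\le\epsilon. \tag{3}$$
>
> If the LP is infeasible, return $\varnothing$. Otherwise, return a policy $\pi^*$ that normalizes a maximizer $\lambda^*$.

We have made explicit two conventions that the original leaves unstated: the treatment of zero rows and the constraint $\lambda\ge0$. The latter is necessary. Without it, the LP is unbounded already for $|\tilde S|=1$, $A=\{0,1\}$, $R_{s,a}=a$, and $\rho=0$.

**Theorem 3.1** (Wen et al., 2021). *Let $M$ be finite and separable, and let $\epsilon\ge0$. If (1) is satisfiable, then Algorithm 1 returns a solution to (1), whichever maximizer and normalizing policy it selects. Otherwise, it returns $\varnothing$.*

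The proof is in Appendix A. The LP has $|S||A|$ nonnegative variables and $|S|+2$ further linear constraints, so it can be solved in polynomial time for rational inputs.

**Remark 3.2.** The usual proofs verify that $\Lambda^{(\pi)}$ satisfies (2), and then show that a linear system has at most one solution. Our proof replaces these two calculations with one conditioning argument, and it never passes to state marginals and back. The shortest alternative we know expands $(I-\gamma P^{(\pi)})^{-1}$ as a Neumann series, where $P^{(\pi)}$ is the state transition matrix under $\pi$. Our limit is the probabilistic counterpart of that expansion, but it requires no matrix identity to be established. That route is already short, so the saving over it is more modest than the saving over the original proof.

**Remark 3.3.** We use separability only to ensure that trajectories neither enter nor leave $S_z$. The same proof therefore covers group-dependent transitions, several groups, and one-sided constraints. It also covers equal opportunity when qualification does not change over time.

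## 4 Reinforcement Learning

Now suppose that $P$ is unknown and not necessarily separable. There are $N$ episodes, each revealing the transitions $(s_t,a_t,s_{t+1})$ for $0\le t<T$. We keep the definitions of Section 2, with $\tau$ now uniform on $\{0,\dots,T-1\}$.

Following Wen et al. (2021), we assume that $\rho_{s,a}$ depends only on $a$, that $R_{\max}>0$ bounds $|R_{s,a}|$ and $|\rho_{s,a}|$, and that the uniform policy $\pi_0$ satisfies $\Lambda^{(\pi_0)}_{s,a}\ge\lambda_0>0$ for all $s,a$. Under any transitions, $\pi_0$ gives both groups the same outcome. Each class of fair policies is therefore nonempty. It is also compact, so it contains an optimal policy.

Given $\epsilon>0$ and $\delta\in(0,1)$, set

$$
\tilde\epsilon=\min\{\epsilon,N^{-1/3}\},\qquad
N_0=\left\lceil\frac{128\,T^4|S|^2R_{\max}^2\log(2|S|^2|A|/\delta)}{\lambda_0^2\tilde\epsilon^2}\right\rceil.
$$

The learner plays $\pi_0$ for the first $N_0$ episodes. From the observed counts it forms $\hat P_{s,a,s'}=n_{s,a,s'}/n_{s,a}$, using an arbitrary distribution when $n_{s,a}=0$. In any remaining episodes, it plays a policy $\hat\pi$ that is optimal under $\hat P$ subject to $\epsilon/2$ demographic parity under $\hat P$. Let $\pi_n$ be the policy played in episode $n$, and let $\pi^*$ be optimal in $\Pi_{\mathrm{DP},\epsilon/4}$ under $P$.

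**Theorem 4.1** (Wen et al., 2021). *With probability at least $1-\delta$, every policy played belongs to $\Pi_{\mathrm{DP},\epsilon}$, and*

$$
\sum_{n=1}^N\big(R^{(\pi^*)}-R^{(\pi_n)}\big)\le 2R_{\max}N_0+\tfrac14N^{2/3}.
$$

*For a fixed MDP and $\delta\le1/2$, this bound is $O\big((N^{2/3}+\epsilon^{-2})\log(1/\delta)\big)$.*

The proof is in Appendix B. The original definition of regret has an outer expectation over the exploration data. We omit it, since the guarantee holds with high probability over those same data.

## 5 Conclusion

We have shown that the optimality of the fair planning LP follows from two facts: discounting is the same as restarting, and individuals keep their group. We have also shown that one statistic controls both coverage and accuracy during exploration. A natural next step is to adapt that statistic to adaptive exploration, where episodes are no longer independent.

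## References

- E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.
- K. B. Athreya and Ö. Stenflo. Perfect sampling for Doeblin chains. *Sankhyā*, 65, 2003.
- V. S. Borkar. A convex analytic approach to Markov decision processes. *Probability Theory and Related Fields*, 78, 1988.
- S. Brin and L. Page. The anatomy of a large-scale hypertextual Web search engine. *Computer Networks and ISDN Systems*, 30, 1998.
- T.-H. Fan and P. J. Ramadge. A contraction approach to model-based reinforcement learning. In *AISTATS*, 2021. arXiv:2009.08586.
- E. C. Fieller. Some problems in interval estimation. *Journal of the Royal Statistical Society, Series B*, 16, 1954.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.
- M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.
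- V. R. Konda. *Actor-Critic Algorithms*. PhD thesis, MIT, 2002.
- O. Nachum and B. Dai. Reinforcement learning via Fenchel-Rockafellar duality. arXiv:2001.01866, 2020.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- U. Syed, M. Bowling, and R. E. Schapire. Apprenticeship learning using linear programming. In *ICML*, 2008.
- M. Wen, O. Bastani, and U. Topcu. Algorithms for fairness in sequential decision making. In *AISTATS*, 2021. arXiv:1901.08568.
- G. Wolfer and A. Kontorovich. Statistical estimation of ergodic Markov chain kernel over discrete state space. *Bernoulli*, 27, 2021. arXiv:1809.05014.

## Appendix A: Proof of Theorem 3.1

Summing (2) over $s'$ shows that every nonnegative solution has total mass $1$. The feasible set is thus a closed set of distributions on $S\times A$, and it contains a maximizer whenever it is nonempty. We interpret (2) in Step 1 and (3) in Step 2.

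**Step 1.** Fix a policy $\pi$ and consider the following chain on $S\times A$. From $(s,a)$, with probability $1-\gamma$ *restart* by drawing $s'\sim D$, and otherwise draw $s'\sim P_{s,a,\cdot}$. Then draw $a'\sim\pi_{s',\cdot}$. One step sends a distribution $\lambda$ to $F\lambda$, where

$$
(F\lambda)_{s',a'}=\pi_{s',a'}\Big[(1-\gamma)D_{s'}+\gamma\sum_{s,a}\lambda_{s,a}P_{s,a,s'}\Big].
$$

Run the chain for $n$ steps. For $0\le t<n$, the last restart was exactly $t$ steps ago with probability $(1-\gamma)\gamma^t$. Given this event, the current pair has law $\Lambda^{(\pi,t)}$. The probability of no restart is $\gamma^n\to0$. Hence $F^n\lambda\to\Lambda^{(\pi)}$ for every distribution $\lambda$.

A fixed point is the limit of its own iterates, and a limit of iterates of a continuous map is a fixed point. Therefore, for every distribution $\lambda$,

$$
\lambda=\Lambda^{(\pi)}
\iff\lambda=F\lambda
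\iff\lambda\text{ satisfies (2) and }\pi\text{ normalizes }\lambda. \tag{4}
$$

For the second equivalence, summing $\lambda=F\lambda$ over $a'$ gives (2). Given (2), the bracket equals $\sum_b\lambda_{s',b}$, so $\lambda=F\lambda$ says precisely that $\pi$ normalizes $\lambda$.

**Step 2.** In the original MDP, separability makes the events $s_0\in S_z$ and $s_\tau\in S_z$ agree almost surely. Thus,

$$
\rho^{(\pi)}_z=p_z^{-1}\,\mathbb E\big[\rho_{s_\tau,a_\tau}\mathbb I[s_\tau\in S_z]\big]
=p_z^{-1}\sum_{s\in S_z,\,a}\Lambda^{(\pi)}_{s,a}\rho_{s,a},
$$

so $\Lambda^{(\pi)}$ satisfies (3) exactly when $\pi\in\Pi_{\mathrm{DP},\epsilon}$.

By (4), the feasible set is therefore $\{\Lambda^{(\pi)}:\pi\in\Pi_{\mathrm{DP},\epsilon}\}$, which is nonempty exactly when (1) is satisfiable. The objective at $\Lambda^{(\pi)}$ is $R^{(\pi)}/(1-\gamma)$. By (4) again, the returned policy has $\Lambda^{(\pi^*)}=\lambda^*$, so it is fair and solves (1). $\square$

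## Appendix B: Proof of Theorem 4.1

The policy $\pi_0$ is fair and loses at most $2R_{\max}$ per episode, so we may assume $N>N_0$. Let $\eta=\tilde\epsilon/(8T^2|S|R_{\max})$, so that

$$
N_0\eta^2\lambda_0^2/2\ge\log(2|S|^2|A|/\delta).
$$

Step 1 shows that, with probability at least $1-\delta$, every entry of $\hat P-P$ has absolute value at most $\eta$. Step 2 proves the theorem on that event.

**Step 1.** The claim is trivial if $\eta\ge1$, so suppose $\eta<1$. Fix $(s,a,s')$ and a sign $\sigma\in\{-1,1\}$. To each exploration episode, assign the number

$$
Y=\frac1T\sum_{t=0}^{T-1}\mathbb I[s_t=s,\,a_t=a]\Big(\sigma\big(\mathbb I[s_{t+1}=s']-P_{s,a,s'}\big)-\eta\Big).
$$

These numbers are i.i.d. across episodes and lie in $[-1-\eta,\,1-\eta]$. Conditioning the $t$-th summand on $(s_t,a_t)$ gives $\mathbb E[Y]=-\eta\Lambda^{(\pi_0)}_{s,a}\le-\eta\lambda_0$. By Lemma C.1, their average $\bar Y$ satisfies

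$$
\Pr[\bar Y\ge0]\le e^{-N_0\eta^2\lambda_0^2/2}\le\frac{\delta}{2|S|^2|A|}.
$$

The inequality $\bar Y<0$ reads

$$
\sigma\,(n_{s,a,s'}-P_{s,a,s'}\,n_{s,a})<\eta\,n_{s,a}.
$$

It forces both $n_{s,a}>0$ and $\sigma(\hat P_{s,a,s'}-P_{s,a,s'})<\eta$. A union bound over $(s,a,s',\sigma)$ proves the claim.

**Step 2.** Corresponding rows of $P$ and $\hat P$ are within $|S|\eta/2$ in total variation. Take any policy and any initial distribution. Couple the trajectories under $P$ and $\hat P$ by using the same initial state and, for as long as they agree, the same action and maximally coupled transitions. They separate with probability at most $T|S|\eta/2$. Hence replacing $P$ by $\hat P$ changes each of $R^{(\pi)}$, $\rho^{(\pi)}_{\mathrm{maj}}$, and $\rho^{(\pi)}_{\mathrm{min}}$ by at most

$$
R_{\max}T|S|\eta=\frac{\tilde\epsilon}{8T}\le\frac{\tilde\epsilon}{8}.
$$

In particular, the gap between the groups changes by at most $\epsilon/4$. So $\hat\pi\in\Pi_{\mathrm{DP},\epsilon}$, and $\pi^*$ satisfies $\epsilon/2$ demographic parity under $\hat P$. Writing $\hat R$ for rewards under $\hat P$, the optimality of $\hat\pi$ gives

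$$
R^{(\pi^*)}\le\hat R^{(\pi^*)}+\tilde\epsilon/8\le\hat R^{(\hat\pi)}+\tilde\epsilon/8\le R^{(\hat\pi)}+\tilde\epsilon/4.
$$

The total regret is thus at most $2R_{\max}N_0+N\tilde\epsilon/4$. Both stated bounds follow, since $N\tilde\epsilon\le N^{2/3}$ and $\tilde\epsilon^{-2}\le N^{2/3}+\epsilon^{-2}$. $\square$

If rewards are summed over an episode instead of averaged, the error in Step 2 is still at most $\tilde\epsilon/8$. The theorem then holds with $2TR_{\max}N_0$ in place of $2R_{\max}N_0$.

## Appendix C: Technical Lemmas

The following inequality is used only in Appendix B.

**Lemma C.1** (Hoeffding, 1963). *Let $\bar Y$ be the average of $n$ i.i.d. random variables with mean $\mu$ and values in an interval of length $L>0$. Then, for every $u>0$,*

$$
\Pr[\bar Y\ge\mu+u]\le e^{-2nu^2/L^2}.
$$
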